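\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf One Net, Two Bounds: A Short Proof of the\\ Traveling Bandit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Traveling Bandit framework of Chen and Al Kontar rests on one geometric theorem: in a connected metric space of dimension $d$, the worst-case length of a shortest path through $n$ points has order $n^{1-1/d}$. We derive both the upper and the lower bound from a single rule: keep adding a point at distance \emph{exactly} $\epsilon$ from the set chosen so far. The proof works at one scale, includes the case $d=1$, and uses only the triangle inequality and the intermediate value theorem. Like the original proof, it takes dimension $d$ to mean that covering numbers have order $\epsilon^{-d}$. We show that this condition is also necessary, so our proof covers every space for which the original statement is true.
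\end{abstract}

\section{Introduction}

In Bayesian Optimization (BO) with movement costs, an experimenter pays for the distance between consecutive designs. \citet{chen2024} control this cost by choosing designs in batches and ordering each batch along a short path. Their guarantees follow from their Theorem~5, which concerns a totally bounded, connected metric space of Minkowski dimension $d$. It states that every set of $n$ points lies on a path of length $O(n^{1-1/d})$, and that some set of $n$ points requires length $\Omega(n^{1-1/d})$.

A natural strategy is to lay a net over the space, tour the net, and reach each destination by a small detour. The work lies in touring the net. The original proof first fixes a minimal cover by balls. It then runs Prim's algorithm on the centers, bounds each new edge by a boundary argument, and converts the spanning tree into a tour. Its lower bound takes a second point set, a cited comparison between packing and covering, and a second spanning tree.

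This work can be avoided by choosing the net and its tour together. Suppose each new point is at distance exactly $\epsilon$ from the set of earlier points. Because the distance is at most $\epsilon$, the point is cheap to visit. Because it is at least $\epsilon$, the points are well separated. When no such point remains, connectedness forces the chosen points to form a net.

We make three contributions. (1) We turn this observation into a short, self-contained proof of both bounds (Theorem~\ref{thm:main}). (2) We identify the exact hypothesis. The original paper defines dimension by a logarithmic limit, but its proof uses covering numbers of order $\epsilon^{-d}$. Under the limit definition alone, the statement is false (Example~\ref{ex:log}) and holds only up to a factor $n^{o(1)}$. Each bound holds if and only if the corresponding covering estimate does (Proposition~\ref{prop:scope}). (3) We recover the convergence of movement costs, for any sublinear number of batches (Corollary~\ref{cor:move}). The proof in (1) does not depend on (2) or (3).

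\section{Related Work}
\label{sec:lit}

\paragraph{BO with Movement Costs}
The closest work is \citet{chen2024}, from which we keep the idea of attaching destinations to a net by out-and-back detours. A point at distance exactly $\epsilon$ also appears in their proof, where it certifies that two centers of a previously fixed cover are close. Our change is to dispense with that cover and make this point the next center.

\paragraph{Traveling Salesman Problem}
The rate $n^{1-1/d}$ for the Euclidean cube goes back to \citet{few1955}. The shortest earlier argument we know is the closest-pair recursion \citep[see][]{steele1997}: among $n$ points, two are within $O(n^{-1/d})$, so one removes a point, recurses, and reinserts it. This carries over to metric spaces and gives $O(\sum_{k\le n}k^{-1/d})$. Related sums over scales are used by \citet{kozma2006} for spanning trees, and by \citet{frieze2024} for nearest-neighbor and greedy tours in Ahlfors regular spaces with $d>1$.

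These arguments do not use connectedness, and therefore must lose a logarithm at $d=1$ (Remark~\ref{rmk:connected}). The upper bound in that case can be deduced from \citet{swanepoel2019}, who shows that the outer linear measure of a connected space is the supremum of the Steiner tree lengths of its finite subsets. Assembling the theorem in this way takes one argument for $d>1$, another for $d=1$, and a packing for the lower bound. Our proof uses one construction for all three.

\paragraph{Nets and Insertion}
Our ingredients are classical. The comparison between separated sets and covers is in \citet{kolmogorov1959}. Bounding the cost of inserting a point by twice its distance to the visited set underlies the insertion heuristics analyzed by \citet{rosenkrantz1977}. Placing each new point at exactly the minimum permitted distance is known in computer graphics as boundary sampling \citep{dunbar2006}. We claim only the combination of these ideas into a proof of this theorem, which we have not seen elsewhere. No result of these papers is assumed below.

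\section{Setting the Stage}

\subsection{Problem Setup}
We work under the assumption of \citet{chen2024}, setting aside the trivial one-point space.

\begin{assumption}
\label{asm}
The metric space $(M,c)$ is connected, is totally bounded, and has at least two points.
\end{assumption}

A \emph{path} is a finite sequence $p_0,\dots,p_m$ in $M$, and its length is $\sum_{i=1}^m c(p_{i-1},p_i)$. It is a \emph{tour from $x_0$} if $p_0=p_m=x_0$. By the triangle inequality, deleting entries never lengthens a path. Repeated visits and auxiliary stops can therefore be removed at no cost.

Let $W(n)$ be the supremum, over all sets of $n$ points of $M$, of the length of a shortest path through the set. For a finite nonempty $Z\subseteq M$, write $c(x,Z)=\min_{z\in Z}c(x,z)$. This is a continuous function of $x$.

\subsection{Asymptotic Notations}
The symbols $O$, $\Omega$ and $\Theta$ denote upper, lower and two-sided bounds up to positive constants, valid for all large $n$ or all small $\epsilon$. The constants may depend on the space, but not on the points to be visited.

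\section{A Simple Construction: Grow the Net with Its Tour}

Algorithm~\ref{alg} is the usual greedy construction of a net, except that the test $c(x,Z)\ge\epsilon$ is replaced by an equality. All choices in it are arbitrary.

\begin{algorithm}[htb]
\caption{Growing a Net by Exact Steps}
\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a starting point $x_0\in M$ and a step size $\epsilon>0$
\State Start with $Z=\{x_0\}$ and the one-point tour $x_0$.
\While{some $x\in M$ has $c(x,Z)=\epsilon$}
\State Pick $z\in Z$ with $c(x,z)=\epsilon$.
\State Replace one visit to $z$ by the detour $z\to x\to z$, and add $x$ to $Z$.
\EndWhile
\end{algorithmic}
\end{algorithm}

For instance, on $[0,1]$ with $x_0=0$, it selects $0,\epsilon,2\epsilon,\dots$, and the tour walks along these points and back. The construction is needed only for the analysis. An experimenter can route a batch with any constant-factor approximation algorithm and obtain the same rates.

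\section{Theoretical Results: One Net Gives Both Bounds}

\subsection{Minkowski Dimension}

\begin{definition}[Covering Number and Dimension]
Let $N(\epsilon)$ be the least number of open balls of radius $\epsilon$, centered in $M$, that cover $M$. It is finite by total boundedness. The \emph{Minkowski dimension} of $M$ is $\lim_{\epsilon\to0}\ln N(\epsilon)/\ln(1/\epsilon)$, when this limit exists.
\end{definition}

\citet{chen2024} use dimension $d$ by asserting that $n$ balls of radius $O(n^{-1/d})$ cover $M$, which amounts to $N(\epsilon)=O(\epsilon^{-d})$. Their lower bound likewise relies on $N(\epsilon)=\Omega(\epsilon^{-d})$. We state these hypotheses explicitly.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{asm}, the following hold for every $x_0\in M$, $\epsilon>0$ and $n\ge1$.
\begin{enumerate}
\item[(a)] Any $n$ points lie on a tour from $x_0$ of length at most $2\epsilon\,(N(\epsilon/2)+n)$.
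\item[(b)] If $N(\epsilon)\ge n$, there are $n$ points such that every path through them has length at least $(n-1)\epsilon$.
\end{enumerate}
Consequently, for every $d>0$,
\begin{align}
N(\epsilon)=O(\epsilon^{-d})&\ \Longrightarrow\ W(n)=O(n^{1-1/d}),\label{eq:up}\\
N(\epsilon)=\Omega(\epsilon^{-d})&\ \Longrightarrow\ W(n)=\Omega(n^{1-1/d}).\label{eq:low}
\end{align}
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg}. The points of $Z$ are pairwise at least $\epsilon$ apart, so an open ball of radius $\epsilon/2$ contains at most one of them. Hence the algorithm stops, with $|Z|\le N(\epsilon/2)$. At that moment, the continuous function $c(\cdot,Z)$ takes the value $0$ and omits the value $\epsilon$. Since $M$ is connected, the intermediate value theorem gives
\begin{equation}
\label{eq:net}
c(x,Z)<\epsilon\quad\text{for every }x\in M.
\end{equation}

(a) By \eqref{eq:net}, each of the $n$ given points can be added to the tour by one more detour from $Z$. The whole tour then consists of $|Z|-1+n$ detours, each of length at most $2\epsilon$.

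(b) By \eqref{eq:net}, $|Z|\ge N(\epsilon)\ge n$. Take any $n$ points of $Z$. In whatever order they are visited, each of the $n-1$ steps has length at least $\epsilon$.

For the rates, let $n$ be large. If $N(r)\le Ar^{-d}$ for small $r$, then (a) with $\epsilon=2(A/n)^{1/d}$ gives $W(n)\le 8A^{1/d}n^{1-1/d}$. If $N(r)\ge ar^{-d}$ for small $r$, then (b) with $\epsilon=(a/n)^{1/d}$ gives $W(n)\ge a^{1/d}(n-1)n^{-1/d}$.
\end{proof}

\subsection{Necessity of the Hypotheses}

The proof of the main theorem is complete. We now check that nothing was lost by stating it in terms of covering estimates.

\begin{proposition}
\label{prop:scope}
Under Assumption~\ref{asm}, the implications \eqref{eq:up} and \eqref{eq:low} are both equivalences. If $M$ is only known to have Minkowski dimension $d\in(0,\infty)$, then $W(n)=n^{1-1/d+o(1)}$.
\end{proposition}

\begin{proof}
A connected metric space with at least two points is infinite, so $N(\epsilon)\to\infty$ as $\epsilon\to0$. Let $\epsilon$ be small.

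Suppose $W(n)\le Kn^{1-1/d}$ for large $n$. Theorem~\ref{thm:main}(b) with $n=N(\epsilon)$ gives $n\epsilon/2\le Kn^{1-1/d}$, that is, $N(\epsilon)\le(2K/\epsilon)^d$.

Suppose $W(n)\ge\kappa n^{1-1/d}$ for large $n$. Theorem~\ref{thm:main}(a) with $n=N(\epsilon/2)$ gives $\kappa n^{1-1/d}\le4n\epsilon$, that is, $N(\epsilon/2)\ge(\kappa/(4\epsilon))^d$.

Finally, if $M$ has dimension $d$, then for each $\delta\in(0,d)$ we have $\epsilon^{-(d-\delta)}\le N(\epsilon)\le\epsilon^{-(d+\delta)}$ for small $\epsilon$. Apply \eqref{eq:up} with $d+\delta$ and \eqref{eq:low} with $d-\delta$, and let $\delta\to0$.
\end{proof}

The $o(1)$ cannot be removed in either direction, even when $M$ is an arc.

\begin{example}
\label{ex:log}
Fix $s\in\{1,-1\}$. On $M=[0,e^{-3}]$, put $c(x,y)=\phi(|x-y|)$, where $\phi(0)=0$ and $\phi(t)=\sqrt t\,(\ln(1/t))^s$. With $u=\ln(1/t)\ge3$,
\[
\phi'(t)=t^{-1/2}u^{s-1}\Big(\frac u2-s\Big)>0,\qquad
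\phi''(t)=t^{-3/2}u^{s-2}\Big(s(s-1)-\frac{u^2}4\Big)<0.
\]
Thus $\phi$ is continuous, increasing and concave, and hence subadditive. So $c$ is a metric inducing the usual topology, and Assumption~\ref{asm} holds. Balls of radius $\phi(t)$ are Euclidean balls of radius $t$. Therefore $N(\phi(t))=\Theta(1/t)$, and the Minkowski dimension is $2$.

By Jensen's inequality, visiting any $n\ge2$ points from left to right costs at most $(n-1)\phi(e^{-3}/(n-1))$. For equally spaced points that include both endpoints, every order costs at least this much. Hence
\[
W(n)=(n-1)\,\phi\Big(\frac{e^{-3}}{n-1}\Big)=\Theta\big(\sqrt n\,(\ln n)^s\big).
\]
The bound $O(\sqrt n)$ fails for $s=1$, and the bound $\Omega(\sqrt n)$ fails for $s=-1$.
\end{example}

\begin{remark}
\label{rmk:connected}
Connectedness cannot be dropped at $d=1$, where Theorem~\ref{thm:main} gives $W(n)=O(1)$. On infinite binary sequences, let $c(x,y)$ be the sum of $2^{-j}$ over all $j\ge1$ for which the length-$j$ prefixes of $x$ and $y$ differ. Then $N(\epsilon)=\Theta(1/\epsilon)$. Take $n=2^k$ points with distinct length-$k$ prefixes. For each $j\le k$, a path through them changes its length-$j$ prefix at least $2^j-1$ times. Its length is therefore at least $\sum_{j=1}^k(1-2^{-j})\ge\log_2n-1$. This is why the sums over scales in Sec.~\ref{sec:lit} cannot by themselves prove the full theorem.
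\end{remark}

\subsection{Convergence Guarantees}

Consider an algorithm that selects $T$ designs in $B$ batches and visits each batch along a shortest path from its current position. Reordering a batch does not change the cumulative regret. It remains to bound the total distance traveled, denoted by $C_T$.

\begin{corollary}
\label{cor:move}
Under Assumption~\ref{asm}, if $B=o(T)$, then $C_T=o(T)$. If in addition $N(\epsilon)=O(\epsilon^{-d})$, then $C_T=O(B^{1/d}\,T^{1-1/d})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) to each batch, with $x_0$ the current position. Summing gives
\[
C_T\le2\epsilon\,\big(B\,N(\epsilon/2)+T\big)\qquad\text{for every }\epsilon>0.
\]
Thus $\limsup_{T\to\infty}C_T/T\le2\epsilon$ for every $\epsilon>0$, which proves the first claim. If $N(r)\le Ar^{-d}$ for small $r$, the choice $\epsilon=2(AB/T)^{1/d}$ proves the second.
\end{proof}

Corollary~7 of \citet{chen2024} states $C_T=o(T)$ for $B=o(T^{1/d})$. The first claim above needs no hypothesis on dimension, so their conclusion is unaffected by Example~\ref{ex:log}.

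\section{Conclusion and Discussion of Future Work}

In a connected space, a net can be grown by steps of length exactly $\epsilon$. Such a net comes with a short tour, which gives the upper bound, and its points are well separated, which gives the lower bound. This proves the theorem of Chen and Al Kontar in every space where it holds, without spanning tree arguments or sums over scales. We have not optimized the constants in Theorem~\ref{thm:main}, and finding their best values is a natural next question.

\begin{thebibliography}{9}

\bibitem[Chen and Al Kontar(2024)]{chen2024}
Chen, Q. and Al Kontar, R. (2024).
The traveling bandit: A framework for Bayesian optimization with movement costs.
arXiv:2410.14533.

\bibitem[Dunbar and Humphreys(2006)]{dunbar2006}
Dunbar, D. and Humphreys, G. (2006).
A spatial data structure for fast Poisson-disk sample generation.
\emph{ACM Transactions on Graphics}, 25(3):503--508.

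\bibitem[Few(1955)]{few1955}
Few, L. (1955).
The shortest path and the shortest road through $n$ points.
\emph{Mathematika}, 2:141--144.

\bibitem[Frieze and Pegden(2024)]{frieze2024}
Frieze, A. and Pegden, W. (2024).
The bright side of simple heuristics for the TSP.
\emph{Electronic Journal of Combinatorics}, 31(4):P4.5. arXiv:2310.03222.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kolmogorov1959}
Kolmogorov, A.~N. and Tikhomirov, V.~M. (1959).
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86.

\bibitem[Kozma et~al.(2006)]{kozma2006}
Kozma, G., Lotker, Z., and Stupp, G. (2006).
The minimal spanning tree and the upper box dimension.
\emph{Proceedings of the American Mathematical Society}, 134(4):1183--1187. arXiv:math/0311481.

\bibitem[Rosenkrantz et~al.(1977)]{rosenkrantz1977}
Rosenkrantz, D.~J., Stearns, R.~E., and Lewis, P.~M. (1977).
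An analysis of several heuristics for the traveling salesman problem.
\emph{SIAM Journal on Computing}, 6(3):563--581.

\bibitem[Steele(1997)]{steele1997}
Steele, J.~M. (1997).
\emph{Probability Theory and Combinatorial Optimization}. SIAM.

\bibitem[Swanepoel(2019)]{swanepoel2019}
Swanepoel, K.~J. (2019).
Outer linear measure of connected sets via Steiner trees.
arXiv:1908.02230.

\end{thebibliography}

\end{document}
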